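\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\IG}{\mathcal{IG}}
\newcommand{\BPoS}{\mathrm{BPoS}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Bl}{\mathcal{B}}
\newcommand{\tvec}{\mathbf{t}}
\newcommand{\svec}{\mathbf{s}}
\newcommand{\ent}{\mathrm{in}}
\newcommand{\ext}{\mathrm{out}}

\begin{document}

\title{A Superpolylogarithmic Bayesian Price of Stability\\
in Directed Networks with I.I.D.\ Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\pagestyle{plain}
\maketitle

\begin{abstract}
Under complete information, every directed network design game with fair cost
sharing has an equilibrium within a factor $O(\log n)$ of the optimum. We show that
no polylogarithmic guarantee survives incomplete information, even when types are
independent and the network is small. For infinitely many $n$ we construct a
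unit-cost acyclic network of size $n^{1+o(1)}$, with $n$ players whose private
source-sink pairs are i.i.d.\ from a commonly known distribution, in which every
Bayes-Nash equilibrium costs $2^{\Omega(\sqrt{\log n})}$ times the expected optimum.
The bound applies to all strategy profiles, and it persists when a planner who sees
all types may broadcast $n\sqrt{\log n}/100$ bits. It yields the same lower bound for
online Directed Steiner Forest with i.i.d.\ demands from a known distribution,
strengthening a recent bound for adversarial demands. It also shows that this problem
has no strict cost sharing scheme with polylogarithmic parameters, whatever the
running time.
\end{abstract}

\section{Introduction}

The \emph{price of stability} of a game compares its best equilibrium with the social
optimum. The founding theorem on this notion, due to Anshelevich et
al.~\cite{Anshelevich}, concerns $n$ users of a directed network. Each user selects a
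path from her source to her sink, and the cost of every edge is split equally among
its users. The theorem says that some Nash equilibrium costs at most
$H_n=1+\frac12+\dots+\frac1n$ times the optimum.

In that theorem each user knows the terminals of all the others.
Syrgkanis~\cite{Syrgkanis15} asked whether such guarantees are robust when terminals
are private and drawn independently from known distributions. There was reason to
hope so, since price of anarchy bounds proved by smoothness extend to independent
types with no loss~\cite{Roughgarden12,Syrgkanis12}. He showed that the
\emph{Bayesian price of stability} is at most $H_n$ times the \emph{information gap},
which is the loss suffered by perfectly cooperative users who see only their own
types. He then used strict cost sharing schemes to prove that the information gap is
constant in \emph{undirected} networks with i.i.d.\ types.

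This leaves open the directed model of~\cite{Anshelevich}. Bad examples for it are
known, but they need either correlation or an enormous network. With a correlated
prior, the information gap can be $\Omega(n)$ on $O(n^2)$ nodes~\cite{Alon}. With
i.i.d.\ types one can encode the set cover instance consisting of all $n$-element
subsets of a universe of size $n^3$. The gap is again $\Omega(n)$, but this is less
than the logarithm of the size of the network. In fact, the gap of every set cover
instance with independent types is at most logarithmic in its
size~\cite{Grandoni,GKL}. The real question is therefore the following.
\begin{quote}
\emph{When types are independent, does every directed network have a Bayes-Nash
equilibrium whose cost exceeds the optimum by a factor that is only polylogarithmic in
the number of players and the size of the network?}
\end{quote}

\paragraph{Our Contributions.}
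The answer is no, already for identically distributed types. All logarithms are to
base two.

\begin{theorem}\label{thm:main}
For infinitely many $n$ there is a directed acyclic network with unit edge costs and
$n^{1+o(1)}$ nodes and edges, and a set $T$ of source-sink pairs, with the following
property. If the types of $n$ players are independent and uniform on $T$, then the
information gap, and hence the Bayesian price of stability, is at least
$\frac{1}{80}\cdot 2^{\sqrt{\log n}/25}$.
\end{theorem}

For each realized type profile, the complete information game on this network has
price of stability at most $H_n$. So a protocol that publishes a default route for
each source-sink pair must lose much more than selfishness alone would cost, even if
it is tuned to the exact traffic distribution. The proof gives three further results.
\begin{itemize}
\item \emph{Communication.} The bound holds even if a planner who sees all types first
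broadcasts $n\sqrt{\log n}/100$ bits (Theorem~\ref{thm:sequential}). On our network
this is tight up to a constant factor, since $O(n\sqrt{\log n})$ bits suffice to list
all realized demands.
\item \emph{Online algorithms.} Online Directed Steiner Forest on $N$ nodes has
competitive ratio $2^{\Omega(\sqrt{\log N})}$, even for randomized algorithms of
unbounded running time and i.i.d.\ demands from a known distribution
(Corollary~\ref{cor:online}).
\item \emph{Cost sharing.} Every $\alpha$-approximate, $\beta$-strict cost sharing
scheme for Directed Steiner Forest has $\alpha+\beta\ge 2^{\Omega(\sqrt{\log N})}$
(Corollary~\ref{cor:strict}).
\end{itemize}
Both the directions and the multiple sinks are needed. Undirected networks are covered
by~\cite{Syrgkanis15}, and known results give a polylogarithmic bound for directed
multicast games with independent types (Section~\ref{sec:consequences}). We do not
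prove a matching upper bound. In particular, we do not know whether the gap can be
polynomial in the size of the network. We have made no attempt to optimize constants.

\paragraph{Related Work.}
The closest result is that of Hoppenworth, Long, Mahabadi and Tarnawski~\cite{HLMT},
who prove a $2^{\Omega(\sqrt{\log N})}$ lower bound for online Directed Steiner Forest
against an oblivious adversary. Their demands arrive in large batches, and all demands
of a batch encode the same fresh value of a hidden polynomial. The demands are thus
strongly correlated, and the instance does not bound the information gap for
independent types. In our setting each single demand has to carry its own
uncertainty and force its own large cost. We share with~\cite{HLMT} the use of a
list-recovery property, but the construction is different. Corollary~\ref{cor:online}
implies their lower bound.

The information gap of network games was studied by Alon et al.~\cite{Alon}. It is
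also the benchmark of universal stochastic optimization, where constant bounds for
undirected Steiner problems~\cite{Garg} and logarithmic bounds for set
cover~\cite{Grandoni,GKL} are known. Fujii~\cite{Fujii} studies its analogue for
submodular welfare. Strict cost shares are due to Gupta et al.~\cite{GKPR}. For
undirected games of complete information, the $H_n$ bound was recently improved to
$O((\log\log n)^2)$~\cite{Mamageishvili}.

Several of our ingredients have antecedents. Alternating a step that increases a gap
with a step that restores the alphabet follows the plan of Dinur~\cite{Dinur}.
Recursive codes that are read in one pass appear in~\cite{GGS}. Our hash functions are
a variant of random unbalanced expanders; see~\cite{GUV} for the link to list
recovery. Forcing paths by strict convexity goes back to Behrend~\cite{Behrend} and is
standard in lower bounds for shortcuts and spanners~\cite{Hesse,ABP}. Borrowing a
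register with arbitrary contents, which must later be restored, is the idea of
catalytic computation~\cite{Buhrman}.

\section{Bayesian Network Design Games and the Information Gap}\label{sec:prelim}

A \emph{Bayesian directed network design game} consists of a directed graph with edge
costs $c_e\ge0$, a set $T$ of source-sink pairs, each joined by some path, and $n$
players. Player $i$ has a private type $t_i\in T$, drawn independently from a commonly
known distribution $\pi_i$. A strategy $s_i$ assigns to each type a path from its
source to its sink. A player pays $c_e/n_e$ for each edge $e$ of her path, where $n_e$
is the number of players using $e$. A profile $\svec$ is a \emph{Bayes-Nash
equilibrium} (BNE) if no type of any player can lower her expected payment by changing
her path.

Let $K(\svec)=\E_{\tvec}\,c\big(\bigcup_i s_i(t_i)\big)$ be the expected social cost.
Let $\opt(\tvec)$ be the least cost of an edge set that connects all pairs in $\tvec$;
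computing it is the Directed Steiner Forest problem. Following~\cite{Syrgkanis15},
define
\[
\BPoS=\min_{\svec\text{ a BNE}}\frac{K(\svec)}{\E[\opt(\tvec)]},
\qquad
\IG=\min_{\svec}\frac{K(\svec)}{\E[\opt(\tvec)]}.
\]
Clearly $\IG\le\BPoS$, and $\BPoS\le H_n\cdot\IG$ by the Bayesian potential method
of~\cite{Syrgkanis15}.

For an edge set $B$ and a pair $t$, let $\dist_B(t)$ be the cost of a cheapest path
for $t$ when the edges of $B$ are free. The upper bounds of~\cite{Syrgkanis15} build a
backbone $B$ in advance, so that $\dist_B(t)$ is small for a random $t$. Our network
has no such backbone, although every set of $n$ demands has a cheap solution.

\begin{theorem}[Hard Networks]\label{thm:network}
For every integer $h\ge2$, let $n=2^{588h^2+3h}$ and $L=256^h$. There is a unit-cost
directed acyclic graph with $n\cdot2^{O(h)}$ nodes and edges, and a set $T$ of
$n\cdot 2^{O(h)}$ source-sink pairs, such that:
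\begin{enumerate}
\item[(i)] any $n$ pairs of $T$ can be connected using at most $20\cdot2^{-h}\,nL$
edges;
\item[(ii)] for every set $B$ of at most $nL$ edges, at most a $2^{-h}$ fraction of
the pairs $t\in T$ have $\dist_B(t)<L$.
\end{enumerate}
\end{theorem}

We prove this in Sections~\ref{sec:network} and~\ref{sec:gap}. First we derive
Theorem~\ref{thm:main} from it, in a stronger form.

\paragraph{Sequential Rules with Advice.}
A \emph{sequential rule with $k$ bits of advice} specifies, for every message
$m\in\{0,1\}^k$ and every type profile, edge sets
$\emptyset=B_0\subseteq B_1\subseteq\dots\subseteq B_n$. The set $B_i$ must connect
$t_i$, and may depend only on $m$ and $t_1,\dots,t_i$. The message actually used is an
arbitrary function of the whole profile $\tvec$. Everything may also depend on random
coins that are independent of $\tvec$. A strategy profile is such a rule with $k=0$:
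let $B_i$ be the union of the first $i$ paths.

\begin{theorem}\label{thm:sequential}
Let $h\ge5$, and let $t_1,\dots,t_n$ be independent and uniform on the set $T$ of
Theorem~\ref{thm:network}. For every sequential rule with at most $hn/4$ bits of
advice, with probability at least $1-2^{-n/4}$,
\[
|B_n|\;\ge\;\frac{nL}{2}\;\ge\;\frac{2^h}{40}\cdot\max_{\tvec'\in T^n}\opt(\tvec').
\]
\end{theorem}
\begin{proof}
The second inequality is part (i) of Theorem~\ref{thm:network}. For the first, fix the
coins and a message $m$, and run the rule with this message on every profile. Call
step $i$ \emph{lucky} if $|B_{i-1}|\le nL$ and $\dist_{B_{i-1}}(t_i)<L$. By part (ii),
this has probability at most $2^{-h}$ conditional on $t_1,\dots,t_{i-1}$.

If $|B_n|<nL/2$, then fewer than $n/2$ steps add $L$ or more edges, and all other
steps are lucky. A union bound over sets of $n/2$ steps shows that this has
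probability at most $2^n\cdot2^{-hn/2}$. The probability that it happens for some
message is therefore at most $2^{hn/4+n-hn/2}\le2^{-n/4}$.
\qed\end{proof}

Taking expectations gives $\IG\ge2^h/80$. Since $h\ge\sqrt{\log n}/25$ and
$2^{O(h)}=n^{o(1)}$, Theorem~\ref{thm:main} follows. The permitted advice is
$hn/4\ge n\sqrt{\log n}/100$ bits. Conversely, the multiset of realized pairs can be
announced with $\lceil\log\binom{n+|T|}{n}\rceil=O(hn)$ bits, after which all players
can compute the same optimal network and route inside it.

\section{A Recursive Network}\label{sec:network}

\paragraph{High level idea.}
Suppose that each player needs one of $q$ colors, and that a resource labeled with
four colors serves anyone who needs one of them. Any four players can share a resource
if they know each other's colors. In contrast, a short list of resources bought in
advance is unlikely to serve a given player. This gives a gap of about four. Using
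labels with $d$ colors would give a gap of about $d$, but there would be $q^d$ labels.

Instead, we treat the shared resource as a new player. It is replaced by a constant
number of rounds in series. In each round its label is hashed to a single color, so it
can in turn share a resource with three others. Each level of this recursion
multiplies the sharing by four and leaves the set of labels unchanged. A backbone
bought in advance helps a typical label in at most half of its rounds. Thus the gap
doubles with each level.

The difficulty is to realize this in a graph. Paths that meet in a shared resource can
swap identities when they leave it, and a player could use this to pick a convenient
label in every round. To prevent it, we replicate the resources over many
\emph{stations}. The name of a station contains one register for each level. Entering
a resource overwrites that register, and leaving restores it only if the path resumes
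its old identity. Two counters record the sum of the restored values and the sum of
their squares. The sink prescribes the final counters, and by convexity a single swap
makes it unreachable. Each level needs $O(h)$ bits, so the graph has size
$2^{O(h^2)}$.

\paragraph{Stations, Keys and Ports.}
Fix $h\ge2$ and set
\[
r=512,\qquad D=(32r)^h=2^{14h},\qquad q=D^2,\qquad M=D^{17}.
\]
Let $Y=[q]^4$ be the set of \emph{labels}, and let $Z=\{0,\dots,2D^8-1\}$, so that
$|Z|=2|Y|$. A \emph{block} is a triple
$(z,\lambda,\mu)\in\Bl=Z\times\mathbb{Z}_M\times\mathbb{Z}_M$. We call $z$ its
\emph{register} and $\lambda,\mu$ its \emph{counters}. The map
\[
\chi(z,\lambda,\mu)=(z,\;\lambda+z,\;\mu+z^2)
\]
is a permutation of $\Bl$ that preserves the register.

A \emph{station} is a tuple $\omega=(b_1,\dots,b_h)\in\Omega=\Bl^h$. There are
$S=(2D^{42})^h$ stations. The numbers in Theorem~\ref{thm:network} are
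\begin{equation}\label{eq:nL}
n=4^hS,\qquad L=(r/2)^h,\qquad nL=2^h\,r^hS .
\end{equation}
A \emph{key} is an element of $X=\Omega\times Y$, and a \emph{port} is an element of
$\Pi=\Omega\times[q]$. The key $(\omega,y)$ \emph{covers} the ports
$(\omega,y_1),\dots,(\omega,y_4)$.

\paragraph{Hashing Keys to Ports.}
For each level $j\in[h]$ and round $a\in[r]$ we define a map $f_{j,a}:X\to\Pi$. Let
$\sigma_{j,a}$ be the permutation of $\Omega$ that applies $\chi^{(a-1)r^{j-i}}$ to
block $i$ for every $i\le j$, and fixes the other blocks. For each $b\in\Bl$ we choose
an \emph{injection} $\psi_{j,a,b}$ and a coloring $\kappa_{j,a,b}$,
\[
\psi_{j,a,b}:\Bl^{h-j}\times Y\to Z\times\Bl^{h-j},
\qquad
\kappa_{j,a,b}:\Bl^{h-j}\times Y\to[q].
\]
Let $x=(\omega,y)$ be a key with $\omega=(b_1,\dots,b_h)$, and put
$\tau=(b_{j+1},\dots,b_h,y)$. The station of the port $f_{j,a}(x)$ is obtained from
$\sigma_{j,a}(\omega)$ by overwriting the register of block $j$ and the blocks
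$j+1,\dots,h$ with $\psi_{j,a,b_j}(\tau)$. The color of the port is
$\kappa_{j,a,b_j}(\tau)$.

A \emph{$j$-fiber} is the set of all ports whose station has prescribed blocks
$1,\dots,j-1$ and prescribed counters in block $j$. An $(h+1)$-fiber is the set of
ports at a single station. Whatever the label $y$, the port $f_{j,a}(\omega,y)$ lies
in the same $j$-fiber as the ports at station $\sigma_{j,a}(\omega)$. We choose $\psi$
and $\kappa$ by the next lemma, which is proved in Appendix~\ref{sec:omitted} by a
union bound.

\begin{lemma}[List Recovery]\label{lem:hash}
The injections and colorings can be chosen so that the following holds for each
$j\in[h]$. Suppose that each of $F_1,\dots,F_r\subseteq\Pi$ contains at most a $1/D$
fraction of every $j$-fiber. Then at most $\sum_a|F_a|$ keys $x$ satisfy
$f_{j,a}(x)\in F_a$ for $r/4$ or more rounds $a$.
\end{lemma}

\paragraph{The Graphs.}
We define graphs $G_0,\dots,G_h$. Each has an entry $\ent(x)$ and an exit $\ext(x)$
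for every key $x\in X$. The graph $G_0$ consists of the disjoint \emph{base edges}
$\ent(x)\to\ext(x)$.

For $j\ge1$, the graph $G_j$ contains disjoint copies $J_1,\dots,J_r$ of $G_{j-1}$ and
new nodes $v_0(x),\dots,v_r(x)$ for each key $x$. We call the new nodes \emph{hubs of
level $j$}. For every round $a\in[r]$, every key $x$, and every key $x'$ that covers
$f_{j,a}(x)$, there are two \emph{edges of level $j$}:
\[
v_{a-1}(x)\to\ent_{J_a}(x')\qquad\text{and}\qquad\ext_{J_a}(x')\to v_a(x).
\]
The entries and exits of $G_j$ are $\ent(x)=v_0(x)$ and $\ext(x)=v_r(x)$.

The network is $G_h$, with all edges of cost one, and
$T=\{(\ent(x),\ext(x)):x\in X\}$. It is acyclic and contains $r^{h-j}$ copies of
$G_j$. Every path from an entry to an exit crosses each of these copies exactly once.
Since $|X|=S\cdot2^{O(h)}$ and each port is covered by at most $4q^3$ keys, the sizes
are as stated in Theorem~\ref{thm:network}.

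\section{Bounding the Information Gap from Below}\label{sec:gap}

\paragraph{An Informed Planner Can Share.}
We begin with part (i) of Theorem~\ref{thm:network}.

\begin{lemma}\label{lem:opt}
Any $n$ pairs of $T$ can be connected using at most $20\,r^hS=20\cdot2^{-h}nL$ edges.
\end{lemma}
\begin{proof}
Suppose that in some copy of $G_j$, $j\ge1$, we must connect $\ent(x)$ to $\ext(x)$
for all $x$ in a set $U$. Any $k$ ports at one station can be covered by
$\lceil k/4\rceil\le(k+3)/4$ keys. Hence the ports $f_{j,a}(U)$ can be covered by a
set $U_a$ of at most $(|U|+3S)/4$ keys. In each round $a$ we buy two edges of level
$j$ for each $x\in U$, leading to and from a key of $U_a$ that covers $f_{j,a}(x)$.
We then connect the keys of $U_a$ recursively in $J_a$.

At the top, $|U|\le4^hS$. By downward induction, every copy of $G_j$ receives at most
$(4^j+1)S\le2\cdot4^jS$ keys. The number of edges bought is at most
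\[
r^h\cdot2S+\sum_{j=1}^h r^{h-j}\cdot2r\cdot2\cdot4^jS
\;\le\; r^hS\Big(2+\frac{16}{1-4/r}\Big)\;\le\;20\,r^hS .
\]
\qed\end{proof}

\paragraph{Paths Cannot Swap Identities.}
A path from an entry to an exit of a copy of $G_j$ is \emph{nested} if, within every
copy of $G_i$ that it crosses, $1\le i\le j$, the $r+1$ hubs of level $i$ that it
visits have the same key. A nested path leaves each copy with the key it entered.

\begin{lemma}\label{lem:nested}
For every key $x^*$, every path in $G_h$ from $\ent(x^*)$ to $\ext(x^*)$ is nested.
\end{lemma}
\begin{proof}
Let $P$ be such a path. We show by induction on $j$ that its part inside every copy of
$G_j$ is nested. This is trivial for $j=0$. Let $j\ge1$ and assume the claim for
$j-1$. Then $P$ crosses each copy of $G_{j-1}$ in a \emph{step} of the form
\begin{equation}\label{eq:step}
v_{a-1}(x)\to\ent(x')\rightsquigarrow\ext(x')\to v_a(\tilde x)
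\end{equation}
between hubs of level $j$. Here $x'$ covers both $f_{j,a}(x)$ and $f_{j,a}(\tilde x)$,
so these two ports have the same station. There are $m=r^{h-j+1}\le r^h$ such steps.
We must show that $\tilde x=x$ in each of them.

Write $b_j(x)$ for block $j$ of the station of a key $x$. Define the \emph{state} of a
hub $v_a(x)$ of level $i\ge j$ to be the block
\[
\chi^{\,a\,r^{i-j}}\big(b_j(x)\big).
\]
We follow the state along $P$.

\emph{Edges of level $i>j$ preserve the state.} If $x'$ covers $f_{i,a}(x)$, then
$b_j(x')=\chi^{(a-1)r^{i-j}}(b_j(x))$, because $f_{i,a}$ overwrites nothing in block
$j<i$. So $v_{a-1}(x)$ and $\ent(x')$ have the same state. The node $\ext(x')$ is the
hub $v_r(x')$ of level $i-1$. Its state is
$\chi^{r^{i-j}}(b_j(x'))=\chi^{a r^{i-j}}(b_j(x))$, which is the state of $v_a(x)$.

\emph{A step adds $(\tilde z,\tilde z^2)$ to the counters, where $\tilde z$ is the new
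register.} In~\eqref{eq:step}, the old state $\chi^{a-1}(b_j(x))$ has the same
counters as $\chi^{a-1}(b_j(\tilde x))$, since both are the counters of block $j$ of
the common station. The new state is $\chi$ applied to the latter block.

Let $p$ be the register of $b_j(x^*)$, and let $z_1,\dots,z_m$ be the registers after
the $m$ steps. The path starts in state $b_j(x^*)$ and ends in state
$\chi^m(b_j(x^*))$. Therefore $\sum_\ell z_\ell\equiv mp$ and
$\sum_\ell z_\ell^2\equiv mp^2$ modulo $M$, which gives
\[
\sum_{\ell=1}^m(z_\ell-p)^2\equiv0\pmod M .
\]
The left side is a nonnegative integer smaller than $r^h|Z|^2=4r^hD^{16}\le M$. Hence
it is zero, and every state on $P$ has register $p$.

Now return to~\eqref{eq:step}. The blocks $\chi^{a-1}(b_j(x))$ and
$\chi^{a-1}(b_j(\tilde x))$ have equal counters and equal registers, so
$b_j(x)=b_j(\tilde x)$. The two ports were therefore computed with the same injection
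$\psi_{j,a,b_j(x)}$. Their stations agree, so $x$ and $\tilde x$ have the same label
and the same blocks $j+1,\dots,h$. They also have the same blocks $1,\dots,j-1$, since
$f_{j,a}$ acts on each of these by a fixed permutation. Thus $\tilde x=x$.
\qed\end{proof}

\paragraph{No Backbone Helps.}
Fix an edge set $B$. A key $x$ is \emph{cheap} in a copy $J$ of $G_j$ if some nested
path in $J$ from $\ent(x)$ to $\ext(x)$ has fewer than $(r/2)^j$ base edges outside
$B$. Let $F(J)\subseteq\Pi$ be the set of ports covered by keys that are cheap in $J$.

Lemma~\ref{lem:hash} says nothing about fibers in which these ports are dense. We
therefore measure sets of ports by a weight that charges a dense fiber in full:
\[
w_j(F)=\sum_{j\text{-fibers }K}\min\big\{D\,|F\cap K|,\;|K|\big\},
\qquad j=1,\dots,h+1 .
\]
Note that $|F|\le w_j(F)\le D|F|$.

\begin{lemma}\label{lem:weight}
Let $J$ be a copy of $G_j$, $j\ge1$, built from the copies $J_1,\dots,J_r$ of
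$G_{j-1}$. Then
\[
w_{j+1}(F(J))\le4\sum_{a=1}^r w_j(F(J_a)).
\]
\end{lemma}
\begin{proof}
Let $A_a$ be the union of the $j$-fibers $K$ with $|F(J_a)\cap K|\ge|K|/D$, and let
$F_a=F(J_a)\setminus A_a$. Then
\begin{equation}\label{eq:split}
w_j(F(J_a))=|A_a|+D|F_a|,
\end{equation}
and the sets $F_a$ satisfy the hypothesis of Lemma~\ref{lem:hash}.

Call a station $\omega$ \emph{exposed} if the ports at $\sigma_{j,a}(\omega)$ lie in
$A_a$ for at least $r/4$ rounds $a$. Since $\sigma_{j,a}$ is a permutation, exactly
$|A_a|/q$ stations meet this condition in round $a$. So the number of ports at exposed
stations is at most $\frac4r\sum_a|A_a|$. Whether $\omega$ is exposed depends only on
its first $j$ blocks. Hence these ports form a union of $(j+1)$-fibers, which together
contribute at most $\frac4r\sum_a|A_a|$ to $w_{j+1}(F(J))$.

Next, let $x$ be cheap in $J$. In round $a$, a nested path for $x$ follows a nested
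path in $J_a$ for some key that covers $f_{j,a}(x)$. If $f_{j,a}(x)\notin F(J_a)$,
that key is not cheap in $J_a$, and the round uses at least $(r/2)^{j-1}$ base edges
outside $B$. It follows that $f_{j,a}(x)\in F(J_a)$ for more than $r/2$ rounds.

If the station of $x$ is not exposed, then $f_{j,a}(x)\in A_a$ for fewer than $r/4$
rounds, so $f_{j,a}(x)\in F_a$ for at least $r/4$ rounds. By Lemma~\ref{lem:hash},
there are at most $\sum_a|F_a|$ cheap keys at unexposed stations. A key covers at most
four ports, all at its own station. The remaining $(j+1)$-fibers therefore contribute
at most $4D\sum_a|F_a|$. Adding the two contributions and using~\eqref{eq:split}
proves the lemma.
\qed\end{proof}

\begin{proof}[of Theorem~\ref{thm:network}]
Part (i) is Lemma~\ref{lem:opt}. For part (ii), let $W_j$ be the sum of
$w_{j+1}(F(J))$ over all copies $J$ of $G_j$. A key is cheap in a copy of $G_0$
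exactly when its base edge belongs to $B$, so $W_0\le4D|B|$. By
Lemma~\ref{lem:weight}, $W_j\le4W_{j-1}$. If $|B|\le nL$, then~\eqref{eq:nL} gives
\[
\frac{|F(G_h)|}{|\Pi|}\le\frac{W_h}{SD^2}
\le\frac{4^{h+1}D\,(2r)^hS}{SD^2}
=\frac{4\,(8r)^h}{(32r)^h}=4^{1-h}\le2^{-h}.
\]
Let $t\in T$ be the pair of a uniformly random key $(\omega,y)$. If $\dist_B(t)<L$,
then the key is cheap in $G_h$ by Lemma~\ref{lem:nested}, and so
$(\omega,y_1)\in F(G_h)$. The port $(\omega,y_1)$ is uniform on $\Pi$, so this has
probability at most $2^{-h}$.
\qed\end{proof}

\begin{remark}
The graph $G_h$ is layered, with all sources in the first layer and all sinks in the
last. If directions are ignored, the shortest paths for a pair of $T$ are exactly its
directed paths. Theorem~\ref{thm:main} thus also holds in undirected networks whose
players are required to use shortest paths.
\end{remark}

\section{Online Algorithms and Strict Cost Sharing Schemes}\label{sec:consequences}

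Let $N$ be the number of nodes of the network. For $G_h$ we have
$h=\Theta(\sqrt{\log N})$. By adding isolated nodes, the two corollaries below hold
for all large $N$.

\paragraph{Stochastic Online Network Design.}
In online Directed Steiner Forest, pairs arrive one at a time, and each must be
connected on arrival by buying edges irrevocably. An online algorithm is a sequential
rule without advice, so Theorem~\ref{thm:sequential} gives the following.

\begin{corollary}\label{cor:online}
There is a unit-cost acyclic network on $N$ nodes, a distribution on its pairs, and a
number $n$, such that on $n$ i.i.d.\ demands every randomized online algorithm has
expected cost $2^{\Omega(\sqrt{\log N})}\cdot\E[\opt(\tvec)]$. This holds even if the
algorithm knows $n$ and the distribution and has unbounded running time.
\end{corollary}

An i.i.d.\ sequence is a uniformly random ordering of its multiset of demands. The
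same lower bound therefore holds in the random-order model.

\paragraph{Strict Cost Sharing Schemes.}
An $(\alpha,\beta)$-strict scheme assigns to each set $U$ of pairs a solution
$\mathcal{A}(U)$ of cost at most $\alpha\cdot\opt(U)$, and shares $\xi(U,t)\ge0$ with
$\sum_{t\in U}\xi(U,t)\le\opt(U)$. It must satisfy
$\dist_{\mathcal{A}(U)}(t)\le\beta\cdot\xi(U\cup\{t\},t)$ for every pair $t$.
Syrgkanis~\cite[Section 4]{Syrgkanis15} proves that such a scheme implies
$\IG\le\alpha+\beta$ for i.i.d.\ types. Together with Theorem~\ref{thm:main}, this
yields:

\begin{corollary}\label{cor:strict}
Every $(\alpha,\beta)$-strict scheme for Directed Steiner Forest on $N$-node networks
has $\alpha+\beta\ge2^{\Omega(\sqrt{\log N})}$, regardless of its running time.
\end{corollary}

\paragraph{Directed Multicast Games.}
For contrast, we record why no such lower bound is possible when all players have the
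same sink. The following reduction is a variant of the sampling arguments
of~\cite{Garg,GKL}. A proof is in Appendix~\ref{sec:omitted}.

\begin{proposition}\label{prop:online}
Suppose that demands from $T$ admit a randomized online algorithm that is
$\gamma$-competitive against an oblivious adversary. Then $\IG\le4\gamma$ for all
independent, not necessarily identical, type distributions on $T$.
\end{proposition}

Chakrabarty et al.~\cite[Corollary 22]{CEKP} give a quasi-polynomial time online
algorithm for Directed Steiner Tree with competitive ratio $\log^{O(1)}N$. Hence
directed multicast games with independent types have
$\BPoS\le H_n\cdot\log^{O(1)}N$.

\appendix

\section{Omitted Proofs}\label{sec:omitted}

\begin{proof}[of Lemma~\ref{lem:hash}]
The choices for different levels are unrelated, so fix $j$. Group the keys into
classes according to their blocks $1,\dots,j-1$. In each round, $f_{j,a}$ acts on
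these blocks by a permutation, and its action on the other coordinates does not depend
on them. Different classes thus use disjoint sets of ports in each round, and all
classes behave identically. It suffices to prove the lemma for one class and then sum
over classes. So we delete the first $j-1$ blocks from all keys and ports.

A $j$-fiber has $\varphi=|Z|\,|\Bl|^{h-j}q=2D^{10}|\Bl|^{h-j}$ ports. There are now
$|\Bl|^{h-j+1}|Y|=D^{40}\varphi$ keys, and $rM^2\varphi\le D^{40}\varphi$ pairs
consisting of a round and a port. Choose all the injections $\psi_{j,a,b}$ and all the
colorings $\kappa_{j,a,b}$ uniformly and independently.

The claim is trivial if all $F_a$ are empty. Fix sets $F_1,\dots,F_r$ that satisfy the
hypothesis and have total size $k\ge1$. Each contains at most a fraction
$\delta=\min\{1/D,\,k/\varphi\}$ of any fiber. Consider a key $x$ and a round $a$, and
condition on the ports of all other key-round pairs. The codomain of each injection is
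twice as large as its domain, and colors are independent. Hence $f_{j,a}(x)$ is
uniform on at least half of its fiber, and it lies in $F_a$ with conditional
probability at most $2\delta$.

Now take a union bound over the sets $F_a$, over a set of $k$ keys, and over a set of
$r/4=128$ rounds for each of these keys. The probability that some admissible family
of total size $k$ is hit by $k$ keys, each in $r/4$ rounds, is at most
\[
\binom{D^{40}\varphi}{k}^{2}\,2^{rk}\,(2\delta)^{128k}
\;\le\;
\Big[\Big(\frac{eD^{40}\varphi}{k}\Big)^{2}\,2^{640}\,\delta^{128}\Big]^k .
\]
Since $\delta^{128}\le(k/\varphi)^2D^{-126}$ and $D\ge2^{28}$, the bracket is at most
$e^2\,2^{640}D^{-46}<1/3$. The sum over $k\ge1$ is at most $1/2$. So there is a choice
for which every admissible family of total size $k\ge1$ is hit in this way by fewer
than $k$ keys.
\qed\end{proof}

\begin{proof}[of Proposition~\ref{prop:online}]
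Let $O=\E[\opt(\tvec)]$. Put the players in a uniformly random order
$i_1,\dots,i_n$, and draw independent samples $u_i\sim\pi_i$, independently of the
true types. Run the online algorithm on $u_{i_1},\dots,u_{i_n}$. Let $B_k$ be the set
of edges bought for the first $k$ demands, and let $d_k=\E[\dist_{B_k}(u_{i_{k+1}})]$.
Then $\sum_{k<n}d_k\le\E[c(B_n)]\le\gamma O$.

For $k\le m<n$, the pair $(B_k,u_{i_{m+1}})$ has the same distribution as
$(B_k,u_{i_{k+1}})$, and $B_k\subseteq B_m$. Hence $d_m\le d_k$, and therefore
$d_m\le\gamma O/(m+1)$.

Take $m=\lfloor n/2\rfloor$. Let each of the last $n-m$ players choose, for her true
type, a cheapest path when $B_m$ is free. For $\ell>m$ the pair $(B_m,t_{i_\ell})$ is
distributed as $(B_m,u_{i_{m+1}})$. Since $n-m\le m+1$, the union of these paths has
expected cost at most $\E[c(B_m)]+(n-m)d_m\le2\gamma O$.

If $m\ge1$, treat the first $m$ players in the same way, using the reversed order and
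$n-m$ in place of $m$. The total expected cost is at most $4\gamma O$. Some outcome of
the order, the samples and the coins of the algorithm gives a strategy profile whose
cost is no larger.
\qed\end{proof}

\end{document}
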